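\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Mn}{\texorpdfstring{M$^\natural$}{M-natural}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{A classification of second objectives in biobjective optimization with M-convex functions}
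\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When an \Mn-convex function is paired with a binary linear function, all Pareto optimal values are supported, and they can be computed in polynomial time. We determine which other second objectives have each of these properties, among all classes of set functions closed under direct sums. First, we show that all Pareto optimal values are supported exactly when the second objective is, up to a common scale and a cardinality term, the distance to an even delta-matroid. We then prove an oracle complexity trichotomy for classes with finitely many marginal values. For order-neutral supermodular functions, the Pareto optimal value set can be computed in polynomial time. For every other class of \Mn-convex functions this takes exponential time, but a constant additive error is attainable in polynomial time. For all remaining classes, even the error $n^{1-\epsilon}$ is not, where $n$ is the size of the ground set.
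\end{abstract}

\section{Introduction}

The solution of a biobjective optimization problem is its set of Pareto optimal values. The simplest way to search for them is the weighting method, which minimizes positive combinations of the two objectives. The values it reaches are called supported. Combinatorial problems usually have non-supported values as well, and finding all Pareto optimal values is intractable already for two linear functions on a matroid~\cite{Ehr05}.

A few exceptions are known. Building on Gabow and Tarjan~\cite{GT84}, Gorski et al.~\cite{GKS23} proved that both difficulties disappear on a matroid if one of the two linear functions has binary coefficients. Fukuda, Iwata, and Nakagawa~\cite{FIN25}, using work of Takazawa~\cite{Tak23}, replaced the other function by an arbitrary \Mn-convex function~$g$. They also gave an efficient method for pairing $g$ with a lexicographic function. Thus, the first objective may range over a large class of nonlinear functions, while the second one has a very special linear form.

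In this paper, we ask what is actually required of the second objective~$h$. For which $h$ are all Pareto optimal values of $(g,h)$ supported, for every \Mn-convex~$g$? For which $h$ can they be computed in polynomial time? We allow $h$ to be any real-valued set function, and we answer both questions for every class of such functions that is closed under direct sums. This closure says that criteria on disjoint groups of elements may be added up, as binary linear criteria can. The two answers are different, and neither class contains the other.

We first show that the weighting method is complete exactly when
\[
  h(X)=\mbox{constant}+\tfrac12\bigl(a|X|+|a|\dist(X,\D)\bigr),
\]
where $\D$ is an even delta-matroid and the number $a$ is common to the class. Binary linear functions correspond to delta-matroids with a single member. The class also contains functions that are not \Mn-convex, such as the negative of the matching number of an induced subgraph.

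We then turn to computation. Here we assume that the marginal values of $h$ come from a fixed finite set, so that the number of Pareto optimal values is polynomial. We prove that they can be found in polynomial time if and only if $h$ is supermodular and order-neutral. The latter means that the multiset of marginal values collected while building up a set does not depend on the order of its elements. The same tool extends the lexicographic result of~\cite{FIN25} to arbitrary chains of matroid quotients.

Lastly, we show that \Mn-convexity of $h$ is the boundary for approximation. For two \Mn-convex functions, we obtain the whole trade-off in polynomial time, with no loss in $g$ and with the error of a single exchange in~$h$. If the class contains a function that is not \Mn-convex, then the error $n^{1-\epsilon}$ already requires $2^{\Omega(n^\epsilon)}$ evaluations of~$g$. To the best of our knowledge, none of these three boundaries has been determined before.

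The paper is organized as follows. Section~\ref{sec:pre} collects notation, the known theorems that we use, and related work. Section~\ref{sec:supp} characterizes the second objectives for which the weighting method is complete. Sections~\ref{sec:neutral} and~\ref{sec:two} give the exact and the approximate algorithms. In Section~\ref{sec:lower}, we prove the lower bounds and state the trichotomy. Section~\ref{sec:conc} closes with some open questions.

\section{Preliminaries}
\label{sec:pre}

Throughout, $E$ is a finite set with $n$ elements. We write $\chi_X$ for the characteristic vector of $X\subseteq E$, and $X\sd Y$ for the symmetric difference. We abbreviate $\chi_{\{u\}}$, $X\cup\{u\}$, and $X\setminus\{u\}$ as $\chi_u$, $X+u$, and $X-u$. A vector $p\in\R^E$ is identified with the linear function $p(X):=\sum_{e\in X}p(e)$. The effective domain $\dom f$ is the set on which $f$ is finite. The indicator function of a family is $0$ on the family and $+\infty$ elsewhere.

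For $h\colon 2^E\to\R$ and distinct $u,v\notin Z$, we put
\[
  h(u\mid Z):=h(Z+u)-h(Z),\qquad
  \delta_h(Z;u,v):=h(u\mid Z+v)-h(u\mid Z).
\]
The numbers $h(u\mid Z)$ are the \emph{marginal values} of~$h$. The quantity $\delta_h$ is symmetric in $u$ and $v$, and $h$ is \emph{supermodular} if and only if $\delta_h\ge0$. The \emph{direct sum} of functions $h,h'$ on disjoint ground sets is given by $(h\oplus h')(X\cup X'):=h(X)+h'(X')$. We always take disjoint copies when forming direct sums.

\subsection{Matroids and delta-matroids}

We refer to~\cite{Oxl11} for matroids. If $r$ is the rank function of a matroid, then $\nu(X):=|X|-r(X)$ is its \emph{nullity function}. Nullity functions are exactly the supermodular functions with $\nu(\varnothing)=0$ and marginal values in $\{0,1\}$. The independent sets are the zeros of~$\nu$.

A nonempty family $\D\subseteq2^E$ is an \emph{even delta-matroid} if it has the following property.
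\begin{quote}
\textbf{(D)} For $U,V\in\D$ and $u\in U\sd V$, there exists $v\in(U\sd V)-u$ such that $U\sd\{u,v\}\in\D$.
\end{quote}
The sizes of its members all have the same parity. By a theorem of Wenzel~\cite{Wen93}, $v$ can be chosen so that $V\sd\{u,v\}\in\D$ also holds. Base families of matroids are even delta-matroids. We write $\dist(X,\D):=\min_{D\in\D}|X\sd D|$.

\subsection{Discrete convex functions}

A function $g\colon2^E\to\R\cup\{+\infty\}$ with $\dom g\ne\varnothing$ is \emph{\Mn-convex} if, for all $X,Y\in\dom g$ and $u\in X\setminus Y$, the sum $g(X)+g(Y)$ is at least $g(X-u)+g(Y+u)$, or at least $g(X-u+v)+g(Y+u-v)$ for some $v\in Y\setminus X$. It is \emph{M-convex} if, in addition, all members of $\dom g$ have the same size.

We use the following standard facts~\cite{Mur03}. \Mn-convexity is preserved by positive scaling, by adding affine functions, by direct sums, and by the substitution $X\mapsto E\setminus X$. The indicator functions of the bases of a matroid, of its independent sets, and of the effective domain of an \Mn-convex function are \Mn-convex. The minimizers of an M-convex function form the base family of a matroid. If $\tilde E$ consists of $E$ and $n$ new elements, then the \emph{lift} $\tilde g(B):=g(B\cap E)$ of an \Mn-convex function, defined on the $n$-element subsets $B\subseteq\tilde E$, is M-convex (see also~\cite{Mur18}).

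\begin{theorem}[\cite{FY03,RGP02}]
\label{th:local}
A function $h\colon2^E\to\R$ is \Mn-convex if and only if it is supermodular and
$\delta_h(Z;u,v)\ge\min\{\delta_h(Z;u,w),\delta_h(Z;v,w)\}$
for all $Z$ and all distinct $u,v,w\notin Z$.
\end{theorem}

In all algorithmic statements, a function is given by an evaluation oracle and one member of its effective domain. Arithmetic operations on real numbers have unit cost.

\begin{theorem}[Valuated matroid intersection~\cite{Mur96}]
\label{th:VMI}
Let $f_1,f_2$ be M-convex set functions on the same ground set. In polynomial time, one can either decide that $\dom f_1\cap\dom f_2=\varnothing$, or find a set $B$ and a vector $p$ such that $B$ minimizes both $f_1+p$ and $f_2-p$.
\end{theorem}

In the latter case, the minimizers of $f_1+f_2$ are exactly the common minimizers of $f_1+p$ and $f_2-p$. By taking lifts, one can also minimize the sum of two \Mn-convex set functions.

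We need one more class of functions. For $x,y\in\Z^V$, an \emph{$(x,y)$-step} is a vector $s=\pm\chi_v$ with $\|x+s-y\|_1=\|x-y\|_1-1$. A function $f\colon\Z^V\to\R\cup\{+\infty\}$ with $\dom f\neq\varnothing$ is \emph{jump M-convex} if, for all $x,y\in\dom f$ and every $(x,y)$-step $s$, there is an $(x+s,y)$-step $s'$ such that
\begin{equation}
\label{eq:jump}
  f(x)+f(y)\ge f(x+s+s')+f(y-s-s').
\end{equation}
This property is clearly preserved by direct sums, by reversing the sign of a variable, and by fixing variables at attainable values. If $g$ is \Mn-convex, then $(\chi_X,-|X|)\mapsto g(X)$ is M-convex on the integer lattice~\cite{Mur03}, and hence jump M-convex. By Wenzel's theorem, the indicator function of an even delta-matroid is jump M-convex.

\begin{theorem}[Aggregation~\cite{KMT07}]
\label{th:agg}
Let $f$ be jump M-convex with a finite effective domain, and let $V_1,\dots,V_k$ be a partition of~$V$. Then the function
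$y\mapsto\min\{f(x)\mid x(V_i)=y(i)\mbox{ for }i=1,\dots,k\}$
on $\Z^k$ is jump M-convex.
\end{theorem}

\subsection{Biobjective optimization}

We study the problem
\begin{align}
  \min\quad &(g(X),\,h(X)) \label{prob} \tag{M$^\natural$SB}\\
  \mbox{s.t.}\quad &X\in\dom g,\nonumber
\end{align}
where $g$ is \Mn-convex and $h\colon2^E\to\R$ is a set function. The pairs $(g(X),h(X))$ with $X\in\dom g$ are the \emph{values} of the problem. A value \emph{dominates} a different value if it is no larger in both coordinates. It is \emph{Pareto optimal} if no value dominates it, and \emph{supported} if it is attained by a minimizer of $g+\lambda h$ for some $\lambda>0$.

For $\rho\ge0$, a \emph{$\rho$-cover} is a set $C$ of values such that, for every $X\in\dom g$, some $(\gamma,\beta)\in C$ satisfies $\gamma\le g(X)$ and $\beta\le h(X)+\rho$. The Pareto optimal value set is the smallest $0$-cover.

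The symbol $\HH$ always denotes a nonempty class of real-valued set functions that is closed under direct sums. For instance, it may consist of all direct sums of copies of one function. If $h$ has at most $d$ distinct marginal values, then it takes at most $(n+1)^d$ values, which also bounds the number of Pareto optimal values.

\subsection{Specific second objectives}

For a binary linear function $h$, all Pareto optimal values of~\eqref{prob} are supported~\cite[Theorem~3.8]{FIN25}. A linear function with a fixed number of distinct coefficients can be handled on a matroid by guessing how many elements of each coefficient are used. This idea goes back to Papadimitriou and Yannakakis~\cite{PY82}; see~\cite{ERW24} for recent progress. Approximation under a general linear budget is studied in~\cite{BBGS11,DSS26,RG96,Shi15}.

The closest results on nonlinear constraints are due to Shioura~\cite{Shi22}, who minimizes an M-convex function within a given $\ell_1$-distance of a point, and to Iwamasa and Takazawa~\cite{IT22}, who optimize over two valuated matroid bases with a lower bound on the size of their intersection. The latter work essentially covers a constraint given by one matroid rank function. On the negative side, matroid parity~\cite{JK82,Lov81} and exact matroid intersection (see~\cite{HIMOS24} and the discussion in~\cite{DKS24}) are intractable in the oracle model. We will see that every intractable second objective contains one of these two problems or a three-element variant of the first.

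\section{Biobjective optimization with \Mn-convex and delta-matroid distance functions}
\label{sec:supp}

In this section, we determine when the weighting method finds every Pareto optimal value.

\begin{definition}
The class $\HH$ is \emph{supported} if all Pareto optimal values of~\eqref{prob} are supported for every $h\in\HH$ and every \Mn-convex function~$g$.
\end{definition}

For $a\in\R$ and an even delta-matroid $\D$, define
\[
  h_{a,\D}(X):=\tfrac12\bigl(a|X|+|a|\dist(X,\D)\bigr).
\]
The marginal values of $\dist(\cdot,\D)$ are $\pm1$ by parity, so those of $h_{a,\D}$ lie in $\{0,a\}$. If $\D=\{E_0\}$, then $h_{1,\D}(X)$ is the binary linear function $|X\setminus E_0|$ plus a constant.

\begin{proposition}
\label{prop:suff}
For every \Mn-convex function $g$, all Pareto optimal values of $(g,h_{a,\D})$ are supported.
\end{proposition}

\begin{proof}
The case $a=0$ is trivial. The case $a<0$ reduces to $a>0$ by complementing $X$ and all members of~$\D$. After scaling, we may thus assume that the second objective is $h(X)=|X|+\dist(X,\D)$. Define
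\[
  F(t):=\min\{g(X)\mid X\subseteq E,\ D\in\D,\ |X|+|X\sd D|=t\}\qquad(t\in\Z).
\]
We claim that $F$ is jump M-convex. Consider the direct sum of the following functions:
\begin{enumerate}
\item[(i)] $(\chi_X,|X|)\mapsto g(X)$, in variables $(x,t_0)\in\Z^E\times\Z$;
\item[(ii)] the indicator function of $\{\chi_D\mid D\in\D\}$, in variables $y\in\Z^E$;
\item[(iii)] for each $e\in E$, the indicator function of
\[
  \{(0,0,0),\ (-1,-1,0),\ (-1,0,1),\ (0,-1,1)\},
\]
in variables $(x'(e),y'(e),z(e))$.
\end{enumerate}
All of them are jump M-convex. For (iii), this holds because any two of the four vectors are at $\ell_1$-distance two. Aggregate the variables into $x(e)+x'(e)$ and $y(e)+y'(e)$ for $e\in E$, and $t_0+z(E)$. Then fix all the aggregated variables except the last one at zero. For $x=\chi_X$ and $y=\chi_D$, this forces $z=\chi_{X\sd D}$. The resulting function is $F$, so the claim follows from Theorem~\ref{th:agg}.

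All members of $\dom F$ have the same parity, and~\eqref{eq:jump} gives
\[
  F(t)+F(t')\ge F(t+2)+F(t'-2)\qquad\mbox{for }t<t'\mbox{ in }\dom F.
\]
Hence $\dom F$ is an arithmetic progression with difference two, on which $F$ is convex.

By definition, $F(h(X))\le g(X)$ for all $X$. Conversely, for every $t\in\dom F$, some $X$ satisfies $g(X)=F(t)$ and $h(X)\le t$. Therefore, a Pareto optimal value $(\gamma,t)$ satisfies $\gamma=F(t)<F(t-2)$, where the last term may be infinite. By convexity, there is $\lambda>0$ with
\[
  F(t)-F(t+2)\le2\lambda\le F(t-2)-F(t),
\]
and $t$ minimizes $t'\mapsto F(t')+\lambda t'$. For every $X\in\dom g$, we obtain
$g(X)+\lambda h(X)\ge F(h(X))+\lambda h(X)\ge\gamma+\lambda t$. Thus $(\gamma,t)$ is supported.
\end{proof}

For the converse, we look at instances in which the sum of the objectives has just two minimizers.

\begin{definition}
A \emph{switch} of $\HH$ is a pair of an \Mn-convex function $g$ and a function $h\in\HH$ such that $g+h$ has exactly two minimizers $X_0,X_1$. Its \emph{height} is $|h(X_1)-h(X_0)|$.
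\end{definition}

\begin{lemma}
\label{lem:switch}
If $\HH$ is supported, then all its switches of nonzero height have the same height.
\end{lemma}

\begin{proof}
Suppose that $(g,h)$ and $(g',h')$ are switches with minimizers $X_0,X_1$ and $Y_0,Y_1$, where
\[
  0<s:=h(X_1)-h(X_0)<s':=h'(Y_1)-h'(Y_0).
\]
Take an affine function $\ell$ with $\ell(X_0)=0$ and $\ell(X_1)=1$. For $0<\epsilon<s$, consider the objectives $G:=(g+\epsilon\ell)\oplus g'$ and $H:=h\oplus h'\in\HH$. After subtracting constants from $G$ and $H$, the values at $X_0\cup Y_0$, $X_0\cup Y_1$, $X_1\cup Y_0$, and $X_1\cup Y_1$ are
\[
  (0,0),\qquad(-s',s'),\qquad(\epsilon-s,s),\qquad(\epsilon-s-s',s+s').
\]
If $\epsilon$ is small enough, then $G+H>\epsilon$ at all other sets. A value that dominates $(\epsilon-s,s)$ has coordinate sum less than $\epsilon$, so it must be one of the first two. Neither of them dominates $(\epsilon-s,s)$, which is therefore Pareto optimal. However, $(-s,s)$ is a convex combination of the first two values. Hence $(\epsilon-s,s)$ is not supported, a contradiction.
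\end{proof}

We call a pair $\{U,V\}$ of distinct sets an \emph{edge} of $h$ if it is the set of all minimizers of $h-p$ for some $p\in\R^E$.

\begin{proposition}
\label{prop:edges}
Suppose that $\HH$ is supported and has a nonconstant member. Then there is $a\ne0$ such that all marginal values of members of $\HH$ lie in $\{0,a\}$. Moreover, $|U\sd V|\le2$ for every edge $\{U,V\}$ of a member of~$\HH$.
\end{proposition}

\begin{proof}
Fix a nonzero marginal value $a=h_0(u\mid Z)$ with $h_0\in\HH$. The function that equals $-h_0$ on $\{Z,Z+u\}$ and $+\infty$ elsewhere is \Mn-convex, and it gives a switch of height~$|a|$. By Lemma~\ref{lem:switch}, every switch has height $0$ or~$|a|$.

Let $a'=h_1(u'\mid Z')$ be a nonzero marginal value of some $h_1\in\HH$. The same construction gives $|a'|=|a|$. Restricting $-(h_0\oplus h_1)$ to the two sets $(Z+u)\cup Z'$ and $Z\cup(Z'+u')$, which differ by one exchange, gives a switch of height $|a-a'|$. This excludes $a'=-a$, so $a'=a$.

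Now let $h\in\HH$ have ground set $E$, and let $U,V$ be the only minimizers of $h-p$. Take any $S\subseteq U\sd V$. Let $h^S\in\HH$ be the direct sum of $h$ and one copy of $h_0$ for each $e\in S$, and denote the corresponding copies of $Z$ and $u$ by $Z_e$ and $u_e$. For $X\subseteq E$, put
\[
  \hat X:=X\cup\{u_e\mid e\in S\setminus X\}\cup\bigcup_{e\in S}Z_e .
\]
The family of all sets $\hat X$ is the direct sum of $2^{E\setminus S}$ and the families $\{Z_e+e,\,Z_e+u_e\}$ for $e\in S$. The function
\[
  g^S(\hat X):=-p(X)-a|S\setminus X|
\]
is linear on this family. Extended by $+\infty$, it is therefore \Mn-convex. Since $h^S(\hat X)$ equals $h(X)+a|S\setminus X|$ up to a constant, $(g^S,h^S)$ is a switch with minimizers $\hat U$ and $\hat V$. Consequently,
\[
  h(V)-h(U)+a\bigl(|S\setminus V|-|S\setminus U|\bigr)\in\{-a,0,a\}.
\]
As $S$ varies, the left-hand side takes $|U\sd V|+1$ distinct values. Hence $|U\sd V|\le2$.
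\end{proof}

These two conditions force $h$ to be a distance function. The passage from short edges to an exchange axiom below follows Gelfand and Serganova~\cite{GS87}.

\begin{theorem}
\label{th:supp}
The class $\HH$ is supported if and only if there is $a\in\R$ such that every $h\in\HH$ equals $h_{a,\D}$ plus a constant, for some even delta-matroid $\D$ depending on~$h$.
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{prop:suff}. Suppose that $\HH$ is supported. If all its members are constant, take $a=0$. Otherwise, take $a$ from Proposition~\ref{prop:edges}. For $h\in\HH$, define
\[
  f(X):=\bigl(2h(X)-a|X|\bigr)/|a|.
\]
This function has marginal values $\pm1$ and the same edges as~$h$. Let $\D$ be its set of minimizers. It suffices to prove that $\D$ is an even delta-matroid and that $f=\min f+\dist(\cdot,\D)$.

Let $P$ be the convex hull of the points $(\chi_X,t)$ with $X\subseteq E$ and $t\ge f(X)$. Its vertices are the points $(\chi_X,f(X))$, and its unbounded edges are vertical. A bounded edge of $P$ is the set of minimizers of a linear functional whose last coefficient is positive. It therefore corresponds to an edge of $f$, and joins sets that differ in at most two elements.

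Since the marginal values are $\pm1$, the sizes of the members of $\D$ have the same parity. Thus each edge of the lowest face of $P$ joins members of $\D$ that differ in exactly two elements. Let $U,V\in\D$ and $u\in U\sd V$. The vector $\chi_V-\chi_U$ is a positive combination of some directions $\chi_{U'}-\chi_U$ of edges of this face. These directions are nonpositive on $U$ and nonnegative outside $U$, so no cancellation occurs. Hence all of them are supported in $U\sd V$, and one of them is nonzero at~$u$. This proves~\textbf{(D)}.

Next, let $X\notin\D$. The vertex $(\chi_X,f(X))$ does not minimize the last coordinate over $P$, so there is an edge $\{X,Y\}$ of $f$ with $f(Y)<f(X)$. If $|X\sd Y|=1$, then $f(Y)=f(X)-1$. If $|X\sd Y|=2$, then $f(Y)=f(X)-2$, and $f(X\sd\{e\})=f(X)-1$ for both $e\in X\sd Y$. In either case, changing a single element of $X$ decreases $f$ by one. Repeating this gives $\dist(X,\D)\le f(X)-\min f$. The reverse inequality holds because the marginal values are $\pm1$.
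\end{proof}

\subsection*{Application to selecting sites that can be paired}

Let $E$ be a set of sites, and let $g(X)$ be an \Mn-convex cost of opening the sites in~$X$. An example is the minimum cost of a branching with root set $X$, as in~\cite{FIN25}. Let $G$ be a graph on $E$ whose edges join sites that can back each other up. We wish to minimize $g(X)$ and to maximize the size $\pi(X)$ of a largest matching in the induced subgraph $G[X]$.

The vertex sets $\partial M$ of the matchings $M$ of $G$ form an even delta-matroid~$\D$~\cite{Bou89}. If $M$ has $i$ edges inside $X$ and $j$ edges disjoint from $X$, then $|X\sd\partial M|=|X|-2i+2j$. Hence $\dist(X,\D)=|X|-2\pi(X)$, that is, $-\pi=h_{-1,\D}$. By Proposition~\ref{prop:suff}, all Pareto optimal values of this problem are supported, for every graph~$G$.

\section{Biobjective optimization with \Mn-convex and order-neutral functions}
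\label{sec:neutral}

We now turn to exact algorithms. The following notion was introduced for submodular valuations by Cousins et al.~\cite{CVZ23} in the context of fair division.

\begin{definition}
A function $h\colon2^E\to\R$ is \emph{order-neutral} if, for every $X=\{e_1,\dots,e_k\}$, the multiset of the numbers $h(e_i\mid\{e_1,\dots,e_{i-1}\})$, $i=1,\dots,k$, does not depend on the ordering of~$X$.
\end{definition}

Swapping consecutive elements $u,v$ that follow a set $Z$ replaces the pair $h(u\mid Z)$, $h(v\mid Z+u)$ by the pair $h(v\mid Z)$, $h(u\mid Z+v)$, which has the same sum. Therefore, $h$ is order-neutral if and only if
\begin{equation}
\label{eq:neutral}
  \delta_h(Z;u,v)\ne0\quad\Longrightarrow\quad h(Z+u)=h(Z+v).
\end{equation}

\begin{definition}
A \emph{flag} is a sequence $\nu=(\nu_1,\dots,\nu_m)$ of nullity functions on $E$ such that $\nu_{t+1}-\nu_t$ is nondecreasing with respect to inclusion for every $t<m$.
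\end{definition}

In other words, each matroid in the sequence is a quotient of the preceding one. The next lemma is essentially known; compare~\cite{CVZ23} and the study of chains of quotients by Bonin and Chun~\cite{BC20}. We include its short proof.

\begin{lemma}
\label{lem:flag}
Let $h$ be order-neutral and supermodular, with marginal values among $\alpha_1>\dots>\alpha_d$. Then there is a flag $(\nu_1,\dots,\nu_{d-1})$ such that
\begin{equation}
\label{eq:flag}
  h(X)=h(\varnothing)+\alpha_d|X|+\sum_{t=1}^{d-1}(\alpha_t-\alpha_{t+1})\,\nu_t(X).
\end{equation}
The flag can be evaluated with at most $n+1$ evaluations of~$h$.
\end{lemma}

\begin{proof}
Let $\nu_t(X)$ count the terms that are at least $\alpha_t$ in the multiset associated with~$X$. Then~\eqref{eq:flag} holds by telescoping. The marginal value $\nu_t(u\mid X)$ is $1$ if $h(u\mid X)\ge\alpha_t$, and $0$ otherwise. It is nondecreasing in $X$ by supermodularity, so $\nu_t$ is a nullity function. It is also nondecreasing in $t$, so these functions form a flag.
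\end{proof}

For a flag $\nu$ and a nonnegative vector $\mu\in\Z^m$, define
\[
  \I(\mu):=\{X\subseteq E\mid\nu_t(X)\le\mu_t\mbox{ for }t=1,\dots,m\}.
\]
Although this family is an intersection of $m$ matroid constraints, it is given by a single matroid.

\begin{lemma}
\label{lem:matroid}
The family $\I(\mu)$ consists of the independent sets of a matroid.
\end{lemma}

\begin{proof}
Put $\nu_0:=0$, $\mu_0:=0$, and $\sigma(X):=\max_{0\le t\le m}(\nu_t(X)-\mu_t)$. Then $\sigma(\varnothing)=0$, the marginal values of $\sigma$ lie in $\{0,1\}$, and $\I(\mu)$ is its set of zeros. It remains to prove supermodularity. Let the maxima for $X$ and $Y$ be attained at $s$ and $t$, where $s\le t$ without loss of generality. Since $\nu_s$ is supermodular and $\nu_t-\nu_s$ is nondecreasing,
\begin{align*}
  \nu_s(X)+\nu_t(Y)
  &\le\nu_s(X\cap Y)+\nu_s(X\cup Y)+(\nu_t-\nu_s)(Y)\\
  &\le\nu_s(X\cap Y)+\nu_t(X\cup Y).
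\end{align*}
Subtracting $\mu_s+\mu_t$ gives $\sigma(X)+\sigma(Y)\le\sigma(X\cap Y)+\sigma(X\cup Y)$.
\end{proof}

This lemma lets us carry the guessing argument of~\cite{PY82} from the coefficients of a linear function over to the marginal values of~$h$.

\begin{theorem}
\label{th:exact}
Let $h$ be order-neutral and supermodular, with marginal values in a given set of $d$ numbers. Then the Pareto optimal value set of~\eqref{prob} can be computed by solving at most $(n+1)^d$ valuated matroid intersection problems.
\end{theorem}

\begin{proof}
Take the flag of Lemma~\ref{lem:flag}. For each $(\mu,k)\in\{0,\dots,n\}^{d-1}\times\{0,\dots,n\}$, consider the subproblem
\begin{align*}
  \min\quad&g(X)\\
  \mbox{s.t.}\quad&X\in\I(\mu),\quad|X|=k.
\end{align*}
By Lemma~\ref{lem:matroid}, the sets satisfying the constraints form the base family of a truncated matroid, or there are none. The greedy algorithm finds one if it exists. Hence Theorem~\ref{th:VMI} solves the subproblem.

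Let $Y\in\dom g$, and let $X$ be the solution found for $(\mu,k)=(\nu(Y),|Y|)$. Then $g(X)\le g(Y)$, and $h(X)\le h(Y)$ by~\eqref{eq:flag}. Thus the values of the computed solutions form a $0$-cover. Deleting the dominated ones leaves the Pareto optimal value set.
\end{proof}

The number of levels of a flag need not be bounded if they are compared lexicographically. Consider the objectives $(g(X),\nu(X))$, where dominance in the second coordinate refers to the lexicographic order $\le_{\mathrm{lex}}$ on~$\Z^m$. For a partition $E_1,\dots,E_m$ of $E$, the flag $\nu_t(X)=|X\cap(E_1\cup\dots\cup E_t)|$ gives the lexicographic problem of~\cite[Section~5]{FIN25}. Algorithm~\ref{alg:lex} follows the $\varepsilon$-constraint scheme of that paper. It uses the function
\[
  \varphi(\mu):=\min\{g(X)\mid X\in\I(\mu)\},
\]
which we set to $+\infty$ if $\mu$ has a negative entry.

\begin{algorithm}[ht]
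\caption{Lexicographic flag algorithm}
\label{alg:lex}
\begin{algorithmic}[1]
\REQUIRE An \Mn-convex function $g$ and a flag $\nu=(\nu_1,\dots,\nu_m)$.
\ENSURE All Pareto optimal values of $(g,\nu)$.
\STATE $\gamma\gets\min g$
\WHILE{$\gamma<+\infty$}
  \FOR{$t=1,\dots,m$}
    \STATE $\mu_t\gets\min\{j\mid\varphi(\mu_1,\dots,\mu_{t-1},j,n,\dots,n)\le\gamma\}$
  \ENDFOR
  \STATE Output $(\gamma,\mu)$.
  \STATE $\gamma\gets\min_{1\le t\le m}\varphi(\mu_1,\dots,\mu_{t-1},\mu_t-1,n,\dots,n)$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:lex}
For every flag $\nu$, Algorithm~\ref{alg:lex} lists the Pareto optimal values of $(g,\nu)$ with $\mathcal O(m\log(n+1))$ valuated matroid intersection problems per value.
\end{theorem}

\begin{proof}
Let $\mu^*$ be the lexicographic minimum of $\nu(X)$ subject to $g(X)\le\gamma$. If $g(X)\le\gamma$ and $\nu_s(X)\le\mu^*_s$ for all $s<t$, then the latter inequalities are all equalities. By induction on $t$, line~4 therefore computes $\mu=\mu^*$. Moreover, $\nu(X)<_{\mathrm{lex}}\mu$ holds if and only if $X\in\I(\mu_1,\dots,\mu_{t-1},\mu_t-1,n,\dots,n)$ for some~$t$. Thus line~7 computes
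\[
  \gamma':=\min\{g(X)\mid\nu(X)<_{\mathrm{lex}}\mu\}>\gamma.
\]
If $\gamma'$ is finite, the next output $(\gamma',\mu')$ has $\mu'<_{\mathrm{lex}}\mu$. A set with $\nu(X)=\mu'$ and $g(X)\le\gamma'$ then has $g(X)=\gamma'$. The first output is attained as well, since it has $\gamma=\min g$.

Hence the outputs are values, with $\gamma$ strictly increasing and $\mu$ strictly decreasing. For any $X\in\dom g$, the stopping rule gives a first output with $\mu\le_{\mathrm{lex}}\nu(X)$, and it satisfies $\gamma\le g(X)$. So the outputs are exactly the Pareto optimal values. Each evaluation of $\varphi$ is one intersection problem by Lemma~\ref{lem:matroid}, and line~4 is carried out by binary search.
\end{proof}

\subsection*{Application to balancing categories}

Let $E_1,\dots,E_k$ be a partition of $E$, and suppose that $X$ should be spread evenly over these categories. For a convex function $\psi$, the function $h(X)=\sum_i\psi(|X\cap E_i|)$ is supermodular and satisfies~\eqref{eq:neutral}. Theorem~\ref{th:exact} gives a polynomial-time algorithm whenever $\psi$ has a bounded number of slopes, however many categories there are.

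One may instead minimize the largest count $|X\cap E_i|$, then the second largest, and so on, as in decreasing minimization~\cite{FM22}. The functions
\[
  \nu_t(X):=\sum_{i=1}^k\max\{0,\,|X\cap E_i|-(n-t)\}\qquad(t=0,\dots,n)
\]
form a flag, and $\nu_t(X)-\nu_{t-1}(X)$ is the number of categories whose count exceeds $n-t$. The lexicographic order on $\nu$ is therefore the desired order. By Theorem~\ref{th:lex}, the entire trade-off between $g$ and this fairness criterion can be listed with polynomial delay.

\section{Biobjective optimization with two \Mn-convex functions}
\label{sec:two}

In this section, $h$ is any real-valued \Mn-convex function. The weighted sums can then be minimized by Theorem~\ref{th:VMI}, and the task is to fill the gaps between the supported values. For two linear functions on spanning trees, Ravi and Goemans~\cite{RG96} do so by single exchanges among the minimizers of a weighted sum. Here the minimizers are common bases of two matroids, and they need not be connected by single exchanges. As in the patching method of Berger et al.~\cite{BBGS11}, we allow a small defect. We move one base in each matroid, and place the defect so that the first base is always at least as heavy as the second.

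\begin{lemma}
\label{lem:walk}
Let $\B_1,\B_2$ be base families on the same ground set, let $X,Y\in\B_1\cap\B_2$, and let $p$ be a weight vector. With polynomially many membership tests, one can find a sequence of pairs $(A_i,B_i)\in\B_1\times\B_2$, $i=0,\dots,2|X\setminus Y|$, from $(X,X)$ to $(Y,Y)$, such that each step changes only one of the two sets and
\[
  |A_i\setminus B_i|\le1,\qquad p(B_i)\le p(A_i)\qquad\mbox{for all }i.
\]
\end{lemma}

\begin{proof}
Start with $A=B=X$. We maintain elements $u,v$ with
\begin{equation}
\label{eq:inv}
  \chi_A-\chi_B=\chi_v-\chi_u,\qquad p(u)\le p(v).
\end{equation}
Whenever $A=B\ne Y$, we choose $u$ anew as an element of $A\sd Y$ of minimum weight, and put $v:=u$. If $A\ne B$, then $v\in A\setminus B$. In both situations, we have $v\in A\setminus Y$ or $v\in Y\setminus B$. We apply the exchange property of bases as follows.
\begin{enumerate}
\item[(i)] If $v\in A\setminus Y$, replace $A$ by some $A-v+w\in\B_1$ with $w\in Y\setminus A$.
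\item[(ii)] If $v\in Y\setminus B$, replace $B$ by some $B+v-w\in\B_2$ with $w\in B\setminus Y$.
\end{enumerate}
After either step, $\chi_A-\chi_B=\chi_w-\chi_u$. The sets $A\sd Y$ and $B\sd Y$ only shrink, so $w$ was a candidate when $u$ was last chosen. Hence $p(u)\le p(w)$, and setting $v:=w$ restores~\eqref{eq:inv}. Each step decreases $|A\setminus Y|+|B\setminus Y|$ by one, which completes the proof.
\end{proof}

In the rest of this section, we assume that the marginal values of $h$ lie in an interval of length $\Delta>0$ that contains~$0$.

\begin{proposition}
\label{prop:fill}
Let $X$ and $Y$ minimize $g+\lambda h$ for some $\lambda>0$. In polynomial time, one can find at most $2n+1$ sets with the following property. For every $\beta$ with $h(X)<\beta\le h(Y)$, one of them, say $Z$, satisfies
\[
  g(Z)\le g(X)-\lambda(\beta-h(X))\qquad\mbox{and}\qquad h(Z)<\beta+\Delta.
\]
\end{proposition}

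\begin{proof}
Apply Theorem~\ref{th:VMI} to the lifts $\tilde g$ and $\lambda\tilde h$ to obtain a vector~$p$. Let $\B_1$ and $\B_2$ be the families of minimizers of $\tilde g+p$ and $\lambda\tilde h-p$. Extend $X$ and $Y$ by new elements to $n$-element sets $\tilde X,\tilde Y\subseteq\tilde E$. They minimize $\tilde g+\lambda\tilde h$, so they lie in $\B_1\cap\B_2$. Apply Lemma~\ref{lem:walk} to them, and return the sets $A_i\cap E$.

Given $\beta$, put $\theta:=p(\tilde X)+\lambda(\beta-h(X))$. Since $\tilde X,\tilde Y\in\B_2$, we have $p(\tilde Y)-p(\tilde X)=\lambda(h(Y)-h(X))$, and thus $p(\tilde X)<\theta\le p(\tilde Y)$. Let $i$ be the first index with $p(A_i)\ge\theta$. Then $i\ge1$ and $A_i\ne A_{i-1}$, so
\[
  p(B_i)=p(B_{i-1})\le p(A_{i-1})<\theta.
\]
Put $Z:=A_i\cap E$ and $Z':=B_i\cap E$. From $A_i\in\B_1$ and $B_i\in\B_2$, we obtain
\begin{align*}
  g(Z)&=g(X)+p(\tilde X)-p(A_i)\le g(X)-\lambda(\beta-h(X)),\\
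  \lambda h(Z')&=\lambda h(X)+p(B_i)-p(\tilde X)<\lambda\beta.
\end{align*}
Each of $Z$ and $Z'$ has at most one element outside $Z\cap Z'$. Hence each of $h(Z)-h(Z\cap Z')$ and $h(Z')-h(Z\cap Z')$ is zero or a marginal value. It follows that $h(Z)\le h(Z')+\Delta<\beta+\Delta$.
\end{proof}

The constant $\Delta$ in this proposition cannot be decreased, as the case $n=1$, $g(X)=-|X|$, $h(X)=\Delta|X|$ shows.

\begin{theorem}
\label{th:approx}
If $h$ is \Mn-convex, then a $\Delta$-cover of~\eqref{prob} can be computed in time polynomial in $n$ and in the number of supported values.
\end{theorem}

\begin{proof}
Consider the convex hull of all values plus the nonnegative orthant. Let $X_0,\dots,X_k$ attain its vertices, which are supported values, with $h(X_0)<\dots<h(X_k)$. The dichotomic scheme of Aneja and Nair~\cite{AN79} finds such sets with $\mathcal O(k+1)$ minimizations of nonnegative combinations of $g$ and $h$ over $\dom g$. Each of these is solved by Theorem~\ref{th:VMI}. For $j=1,\dots,k$, the sets $X_{j-1}$ and $X_j$ minimize $g+\lambda_jh$ for some $\lambda_j>0$. Apply Proposition~\ref{prop:fill} to each such pair. Output the values of all the sets obtained and of $X_0,\dots,X_k$.

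Let $W\in\dom g$ and $\beta:=h(W)$, so that $\beta\ge h(X_0)$. If $\beta=h(X_0)$, then $g(X_0)\le g(W)$. If $\beta>h(X_k)$, we use that $X_k$ minimizes~$g$. Otherwise, $h(X_{j-1})<\beta\le h(X_j)$ for some $j$, and
\[
  g(W)\ge g(X_{j-1})-\lambda_j(\beta-h(X_{j-1})).
\]
Proposition~\ref{prop:fill} then provides a set $Z$ with $g(Z)\le g(W)$ and $h(Z)<h(W)+\Delta$.
\end{proof}

\section{Biobjective optimization with \Mn-convex and arbitrary set functions}
\label{sec:lower}

We now show that Theorems~\ref{th:exact} and~\ref{th:approx} cannot be extended to any further second objective. We first isolate an obstruction on two or three elements.

\begin{lemma}
\label{lem:gadget}
Let $h_0\colon2^F\to\R$, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $h_0$ is not \Mn-convex;
\item[(b)] $h_0$ is supermodular but not order-neutral.
\end{enumerate}
Then there are disjoint sets $Z,W\subseteq F$ with $|W|\in\{2,3\}$ and an affine function $\ell$ on $2^W$ such that
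\[
  f(U):=h_0(Z\cup U)-\ell(U)\qquad(U\subseteq W)
\]
is nonnegative and has exactly two zeros $U_0$ and $U_1=W\setminus U_0$. They satisfy $|U_0|\ne|U_1|$ in case~(a), and $h_0(Z\cup U_0)\ne h_0(Z\cup U_1)$ in case~(b).
\end{lemma}

\begin{proof}
Once $Z$ and $W$ are chosen, let $f_0$ be the function obtained from $U\mapsto h_0(Z\cup U)$ by subtracting the affine function that agrees with it on $\varnothing$ and on the singletons. Then $f_0(\{u,v\})=\delta_{h_0}(Z;u,v)$. It suffices to find a vector $p$ such that $f_0-p$ has the required two minimizers.

Suppose that $\delta:=\delta_{h_0}(Z;u,v)\ne0$. Take $W=\{u,v\}$ and $p(u)=p(v)=\delta/2$. The function $f_0-p$ is $0$ at $\varnothing$ and $W$, and $-\delta/2$ at $\{u\}$ and $\{v\}$. If $h_0$ is not supermodular, we can choose $\delta<0$, and the minimizers are $\varnothing$ and~$W$. In case~(b), by~\eqref{eq:neutral}, we can choose $\delta>0$ with $h_0(Z+u)\ne h_0(Z+v)$, and the minimizers are $\{u\}$ and~$\{v\}$.

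It remains to treat case~(a) for a supermodular function. By Theorem~\ref{th:local}, there are $Z$, $W=\{u,v,w\}$, and $\epsilon>0$ such that
\[
  \delta:=f_0(\{u,v\})\ge0,\qquad f_0(\{u,w\})>\delta+\epsilon,\qquad f_0(\{v,w\})>\delta+\epsilon.
\]
Supermodularity gives $f_0(W)>2\delta+2\epsilon$. Put $p(u)=p(v)=\delta+\epsilon$ and $p(w)=\delta+2\epsilon$. Then $f_0-p$ equals $-\delta-2\epsilon$ at $\{w\}$ and $\{u,v\}$, and is larger at the other six subsets of~$W$.
\end{proof}

The next proof hides one base in a sparse paving matroid. This technique comes from the lower bound for matroid parity~\cite{JK82,Lov81}.

\begin{theorem}
\label{th:lower}
Let $h_0\in\HH$, and consider randomized algorithms for~\eqref{prob} with $h\in\HH$ that are correct with probability at least $2/3$. The following bounds hold for infinitely many $n$, even if $g$ is an affine function on the bases of a matroid.
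\begin{enumerate}
\item[(i)] If $h_0$ is not both order-neutral and supermodular, then computing the Pareto optimal value set requires $2^{\Omega(n)}$ evaluations of~$g$.
\item[(ii)] If $h_0$ is not \Mn-convex, then for each fixed $\epsilon\in(0,1]$, computing an $n^{1-\epsilon}$-cover requires $2^{\Omega(n^\epsilon)}$ evaluations of~$g$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under either assumption, Lemma~\ref{lem:gadget} applies, and for~(ii) we use its case~(a). Let $\kappa$ be the smallest positive value of~$f$. Take $N$ copies of $F$, where $N\ge2$ is even. Let $Z^*$ and $W^*$ be the unions of the copies of $Z$ and of~$W$. For $Y\subseteq W^*$, denote its parts in the copies of $W$ by $Y_1,\dots,Y_N$, and put
\[
  c(Y):=-\sum_{i=1}^N\ell(Y_i),\qquad H(Y):=\sum_{i=1}^Nh_0(Z\cup Y_i).
\]
Then $c(Y)+H(Y)=\sum_if(Y_i)\ge0$.

Let $\T$ be the family of sets $Y$ with $N/2$ parts equal to $U_0$ and $N/2$ parts equal to~$U_1$. It has $\binom{N}{N/2}$ members. All of them have size $r:=N|W|/2$, and all have the same pair $(c,H)=(-\beta,\beta)$ for some number~$\beta$. Two distinct members differ in at least $2|W|\ge4$ elements. Hence, deleting any subfamily of $\T$ from the $r$-element subsets of $W^*$ leaves the base family of a sparse paving matroid (see~\cite{Oxl11}). Let $\B_0$ be obtained by deleting all of $\T$, and let $\B_T:=\B_0\cup\{T\}$ for $T\in\T$.

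Suppose that $|Y|=r$ and $c(Y)+H(Y)=0$. Then each part of $Y$ is $U_0$ or~$U_1$. In case~(a), the size of $Y$ forces $Y\in\T$. In case~(b), the additional condition $H(Y)=\beta$ forces $Y\in\T$. Consequently, every $Y\in\B_0$ satisfies
\begin{equation}
\label{eq:gap}
\begin{cases}
  c(Y)+H(Y)\ge\kappa&\mbox{in case (a)},\\
  c(Y)>-\beta\ \mbox{ or }\ H(Y)>\beta&\mbox{in case (b)}.
\end{cases}
\end{equation}

Now take $q$ copies of the whole construction, so that $n=qN|F|$. Let $h\in\HH$ be the direct sum of $qN$ copies of~$h_0$. For $j\in\{0\}\cup\T$, let $g_j$ be the direct sum of $q$ copies of the function that equals $c(Y)$ at $Z^*\cup Y$ for $Y\in\B_j$, and $+\infty$ elsewhere. Each $g_j$ is an affine function on the bases of a matroid.

Assume that $\rho<q\kappa$ in case~(a), and that $q=1$ and $\rho=0$ in case~(b). For every $T\in\T$, the instance $(g_T,h)$ has the value $(-q\beta,q\beta)$. So each of its $\rho$-covers contains a pair that is componentwise at most $(-q\beta,q\beta+\rho)$. By~\eqref{eq:gap}, the instance $(g_0,h)$ has no such value. Thus no set is a $\rho$-cover for both instances.

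Give the algorithm the same initial member of $\dom g_0$ in all these instances. A query receives different answers from $g_0$ and $g_T$ only if each of its $q$ parts has the form $Z^*\cup Y$ with $Y\in\B_T$, and $Y=T$ in at least one part. A given query can satisfy this for at most one~$T$. With the same random bits, the runs on $g_0$ and $g_T$ agree until such a query is made. Hence, for every $T$, the run on $g_0$ makes such a query with probability at least $1/3$. Summing over $T$, its expected number of queries is at least
\[
  \frac13\binom{N}{N/2}=2^{\Omega(N)}.
\]

For~(i), take $q=1$ and $\rho=0$. For~(ii), take $\rho=n^{1-\epsilon}$. The condition $\rho<q\kappa$ then reads $n^\epsilon>N|F|/\kappa$. With the least positive integer $q$ satisfying it, we have $n=\mathcal O(N^{1/\epsilon})$, that is, $N=\Omega(n^\epsilon)$.
\end{proof}

We can now state the complexity classification.

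\begin{theorem}
\label{th:tri}
Suppose that the set $\Lambda$ of all marginal values of members of $\HH$ is finite, and put $\Delta:=\max(\Lambda\cup\{0\})-\min(\Lambda\cup\{0\})$. Then exactly one of the following holds for~\eqref{prob} with $h\in\HH$.
\begin{enumerate}
\item[(i)] All members of $\HH$ are order-neutral and supermodular. The Pareto optimal value set can be computed in polynomial time.
\item[(ii)] All members of $\HH$ are \Mn-convex, but some member is not order-neutral. Computing the Pareto optimal value set requires $2^{\Omega(n)}$ evaluations of $g$, whereas a $\Delta$-cover can be computed in polynomial time.
\item[(iii)] Some member of $\HH$ is not \Mn-convex. For each fixed $\epsilon\in(0,1]$, computing an $n^{1-\epsilon}$-cover requires $2^{\Omega(n^\epsilon)}$ evaluations of~$g$.
\end{enumerate}
\end{theorem}

\begin{proof}
The three conditions on $\HH$ are exhaustive, because \Mn-convex functions are supermodular. The assertions follow from Theorems~\ref{th:exact}, \ref{th:approx}, and~\ref{th:lower}, since there are at most $(n+1)^{|\Lambda|}$ Pareto optimal values. The upper and lower bounds also show that the cases exclude one another.
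\end{proof}

Combining the two classifications identifies the second objectives that share both properties of binary linear functions.

\begin{corollary}
The class $\HH$ is supported and admits a polynomial-time algorithm for the Pareto optimal value set if and only if there is $s\ge0$ for which one of the following holds, up to additive constants: every member of $\HH$ is $s$ times a matroid nullity function, or every member is $-s$ times a matroid rank function.
\end{corollary}

\begin{proof}
If $\HH$ has both properties, then its marginal values lie in a set $\{0,a\}$ by Theorem~\ref{th:supp}, and its members are supermodular by Theorem~\ref{th:lower}. This gives the first form if $a\ge0$ and the second if $a<0$.

Conversely, a matroid with rank function $r$ and base family $\B$ satisfies $\dist(X,\B)=|X|+r(E)-2r(X)$. The two forms are therefore $h_{s,\B}$ and $h_{-s,\B}$ up to constants, so $\HH$ is supported. These functions are supermodular. They are also order-neutral, because a multiset of $|X|$ numbers from a two-element set is determined by its sum. Hence Theorem~\ref{th:exact} applies.
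\end{proof}

By the last observation, a supported class never falls under case~(ii) of Theorem~\ref{th:tri}. Table~\ref{tab} shows that the other five combinations already occur for functions on two elements.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\toprule
$h_0(\varnothing)$&$h_0(\{u\})$&$h_0(\{v\})$&$h_0(\{u,v\})$&Supported&Exact&Constant error\\
\midrule
0&0&1&1&yes&polynomial&polynomial\\
0&1&1&4&no&polynomial&polynomial\\
0&0&1&2&no&exponential&polynomial\\
0&1&1&1&yes&exponential&exponential\\
0&2&2&3&no&exponential&exponential\\
\bottomrule
\end{tabular}
\caption{The class of direct sums of copies of $h_0$, for five functions on $\{u,v\}$. The first row is a binary linear function. The last two columns give the complexity of computing the Pareto optimal value set and of computing a $\rho$-cover for a sufficiently large constant~$\rho$.}
\label{tab}
\end{table}

\section{Conclusions}
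\label{sec:conc}

We have classified the second objectives that can be paired with an arbitrary \Mn-convex set function. Even delta-matroids determine when the weighting method is complete. Order-neutral supermodular functions determine when the Pareto optimal value set can be computed in polynomial time, and \Mn-convex functions determine when it can be approximated with a constant additive error.

The positive results apply to individual functions, but the converses use closure under direct sums. Some such assumption is needed: if $h$ takes only two values, then there are at most two Pareto optimal values, and they are supported. A classification of the classes that are closed only under fixing elements inside or outside $X$ remains open. Our lower bounds also rely on oracle access to $g$, and the boundaries may move for explicitly represented functions, such as the costs of branchings or bipartite matchings. Finally, both \Mn-convex functions and the functions $h_{a,\D}$ keep the trade-off curve within a bounded distance of its convex hull. It would be interesting to determine all second objectives with this property.

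\end{document}
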